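\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Vlow}{V_{\mathrm{low}}}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Seeded Graph Matching below Otter's Threshold\\ via Colored Neighborhood Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

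\begin{abstract}
Two graphs are obtained from a parent graph $\calG(n,p)$ by keeping each edge with constant probability $s$. The task is to recover their hidden vertex correspondence exactly, given a few correctly matched seeds. Efficient algorithms without seeds are known when $np$ is polynomially large, and when $s^2$ exceeds Otter's constant $0.338\ldots$. In the remaining regime, the guarantee of Mossel and Xu asks for $n^{\epsilon}$ seeds.

Let $T$ be the generating function of unlabeled rooted trees and put $\kappa=\log(1/T(s^2))$. We show that in this regime $n^{(\kappa+o(1))/\log(np)}\log n$ seeds suffice for exact recovery in time $n^{2+o(1)}$, down to the information-theoretic limit $nps^2-\log n\to+\infty$. Without seeds, this gives an algorithm with running time $\exp(n^{(\kappa+o(1))/\log(np)}\log^2 n)$. Conversely, we prove that polynomials of degree $n^{(\kappa-\epsilon)/\log(np)}$ cannot strongly separate correlated graphs from independent ones. This strengthens a lower bound of Ding, Du and Li, and it is evidence that $\kappa$ is the best possible constant in both algorithmic results.

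The algorithm colors each vertex by a noise-tolerant form of color refinement, and sorts the long paths leaving each seed by the colors they visit.
\end{abstract}

\section{Introduction}

This paper asks how many correctly matched pairs must be revealed before two sparse, weakly correlated random graphs can be aligned in polynomial time. We work in the model of Pedarsani and Grossglauser~\cite{PG}, with seeds as in~\cite{MX}.

\begin{definition}[The seeded model $\calG(n,p;s,\alpha)$]
Let $G_0\sim\calG(n,p)$. Given $G_0$, form $G_1^*$ and $G_2$ independently, each by retaining every edge of $G_0$ independently with probability $s$. Let $G_1$ be the image of $G_1^*$ under a uniformly random permutation $\pi^*$ of $[n]$. Each vertex belongs to the seed set $I_0$ independently with probability $\alpha$. We observe $G_1$, $G_2$ and the restriction of $\pi^*$ to $I_0$, and must output $\pi^*$.
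\end{definition}

Throughout, $s$ is a constant, and $p$ and $s$ are known. Exact recovery is possible when $nps^2-\log n\to+\infty$~\cite{CK}, and this condition is necessary when $\alpha$ is bounded away from $1$~\cite{MX}. (For $\alpha\to1$, see~\cite{FN}.) Under this condition, Mossel and Xu~\cite{MX} proved that $n^{3\epsilon}$ seeds suffice for recovery in time $O(n^{5+2\epsilon})$ if $np\le n^{\epsilon}$, where $\epsilon<1/6$ is fixed.

Later work removed the seeds in two regimes. Ding and Li~\cite{DL} gave a polynomial-time algorithm for every constant $s$ when $np=n^{a+o(1)}$ with $a>0$. For sparser graphs, Mao, Rudelson and Tikhomirov~\cite{MRT} treated $s$ close to $1$. Mao, Wu, Xu and Yu~\cite{MWXY} then treated all $s^2>x_*$, where $x_*\approx0.338$ is Otter's constant, assuming $nps^2\ge(1+\epsilon)\log n$. Cheng, Wang and Ying~\cite{CWY} recently reduced the running time above Otter's threshold to $n^{2+o(1)}$ for polylogarithmic degrees.

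This leaves the regime
\begin{equation}\label{eq:hard}
np=n^{o(1)},\qquad s^2\le x_* .
\end{equation}
Here, to our knowledge, the seed requirement of~\cite{MX} has not been improved. The quasi-polynomial algorithm of Barak et al.~\cite{BCL} needs no seeds, but it covers only degrees $np\ge n^{\Omega(1/\log\log n)}$. There is also evidence that efficient algorithms do need seeds. For $s^2<x_*$, Ding, Du and Li~\cite{DDL} showed that polynomials of degree $D$ fail to detect the correlation if
\begin{equation}\label{eq:DDL}
\log D=o\left(\min\left\{\frac{\log n}{\log(np)},\sqrt{\log n}\right\}\right),
\end{equation}
and Li~\cite{Li} extended this evidence to partial recovery. Two quantitative questions remain.

\begin{question}
In regime \eqref{eq:hard}, how many seeds does a polynomial-time algorithm need, and how does this number behave as $s^2$ approaches $x_*$?
\end{question}

\begin{question}
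In regime \eqref{eq:hard}, how much time does matching without seeds take?
\end{question}

\subsection{Main Results}

Let $T(x)=\sum_H x^{v(H)}=x+x^2+2x^3+4x^4+\cdots$, where $H$ ranges over unlabeled rooted trees and $v(H)$ is the number of vertices. Otter~\cite{Otter} showed that the radius of convergence $x_*$ of this series satisfies $T(x_*)=1$. We set $T(x)=\infty$ for $x>x_*$ and define
\[
\kappa=\kappa(s)=\log\frac1{\min\{T(s^2),1\}},\qquad \ell=\frac{\log n}{\log(np)} .
\]
Thus $\kappa>0$ exactly when $s^2<x_*$, and $e^{\kappa\ell}=n^{\kappa/\log(np)}$.

\begin{theorem}\label{thm:main}
Fix $s\in(0,1]$ and $\epsilon>0$. Suppose that
\begin{equation}\label{eq:regime}
np=n^{o(1)},\qquad nps^2-\log n\to+\infty,
\end{equation}
and that
\[
\alpha n\ge e^{(\kappa+\epsilon)\ell}\log n .
\]
Then Algorithm~\ref{alg:main}, followed by Algorithm~\ref{alg:complete}, runs in time $n^{2+o(1)}$ and returns $\pi^*$ with probability $1-o(1)$.
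\end{theorem}

For example, when $np=\Theta(\log n)$ we need $n^{(\kappa+o(1))/\log\log n}$ seeds in place of $n^{3\epsilon}$. The main content of the theorem is the constant $\kappa$. The heuristic in Section~\ref{sec:ideas} suggests that counting common seeds in large neighborhoods, however it is tuned, gives at best the larger constant $\log(1/s^2)$. At $s=1/2$ that constant is about $1.39$, while $\kappa\approx0.97$. At Otter's threshold it is about $1.08$, while $\kappa=0$.

The same constant $\kappa$ appears in a lower bound. Let $\PP$ be the law of $(G_1,G_2)$, and let $\QQ$ be the law of two independent $\calG(n,ps)$ graphs. A polynomial $f$ in the edge indicators \emph{strongly separates} $\PP$ and $\QQ$ if its standard deviation under each law is $o(|\E_\PP f-\E_\QQ f|)$.

\begin{theorem}\label{thm:converse}
Fix $s>0$ with $s^2<x_*$, and fix $\epsilon\in(0,\kappa)$. Suppose that $np\to\infty$ and $np=n^{o(1)}$. There are constants $C,c>0$ such that, for large $n$, every polynomial $f$ of degree at most $e^{(\kappa-\epsilon)\ell}$ satisfies
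\[
|\E_\PP f-\E_\QQ f|\le C\sqrt{\Var_\QQ f}+n^{-c}\sqrt{\Var_\PP f}.
\]
In particular, no such polynomial strongly separates $\PP$ and $\QQ$.
\end{theorem}

Strong separation was previously excluded in the range \eqref{eq:DDL}. Theorem~\ref{thm:converse} removes the term $\sqrt{\log n}$ and replaces $o(\ell)$ by $(\kappa-\epsilon)\ell$. Guessing the seeds gives the algorithmic counterpart.

\begin{theorem}\label{thm:seedless}
Fix $s\in(0,1]$ and $\epsilon>0$, and assume \eqref{eq:regime}. Without seeds, $\pi^*$ can be recovered with probability $1-o(1)$ in time $\exp\big(e^{(\kappa+\epsilon)\ell}\log^2n\big)$.
\end{theorem}

\begin{remark}\label{rmk:sharp}
Suppose $\ell/\log\log n\to\infty$, which includes all polylogarithmic degrees. Then powers of $\log n$ are $e^{o(\ell)}$. The low-degree heuristic~\cite{Wein} predicts that if degree $D$ fails, then so does running time $\exp(D/\mathrm{polylog}\,n)$. If this prediction holds for the present model, Theorem~\ref{thm:converse} shows that $\kappa$ is optimal in Theorem~\ref{thm:seedless}. It is then also optimal in Theorem~\ref{thm:main}, since a polynomial-time algorithm with $K$ seeds yields a test in time $n^{O(K)}$ (Section~\ref{sec:seedless}). The heuristic is false in full generality~\cite{Mao}, so this optimality is conditional. The three theorems themselves are unconditional.

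When $\ell=O(\log\log n)$, the factor $\log n$ in Theorem~\ref{thm:main} matters, and we do not claim that it is necessary. In that range Theorem~\ref{thm:seedless} is not claimed to improve on~\cite{BCL}.
\end{remark}

\subsection{Key Algorithmic Ideas and Analysis Techniques}\label{sec:ideas}

The discussion in this subsection is informal. A typical vertex is at distance about $\ell$ from a given seed. A path of this length in one graph is present in the other with probability $s^\ell$. So the two centered path counts have correlation about $s^\ell$, and about $s^{-2\ell}$ seeds are needed to see it.

Now give each vertex a color that summarizes its neighborhood of bounded radius, and count the paths separately for each sequence of colors. Let $\Lambda-1$ be the $\chi^2$-information between the two colors of a vertex. The squared correlations of the refined counts add up to about $(s^2\Lambda)^\ell$. We construct colorings for which $s^2\Lambda$ approaches $T(s^2)$, and this produces $\kappa$.

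For the analysis we cut each path into a long part at the seed, a short part at the vertex, and one connecting edge. After a small correction, the two parts can be exposed without revealing the connecting edges. The score is then a quadratic form in independent variables.

Several ingredients come from earlier work. Large neighborhoods of seeds, the comparison of two vertices through their neighbors, and the treatment of low-degree vertices are from~\cite{MX}; see also the dangling trees of~\cite{GM}. Centered edge counts into sets grown from seeds are used in~\cite{DL}. Sorting paths by the degrees along them is the partition tree of~\cite{MRT}. Our coloring is a finite-alphabet version of the diagonalization and Gaussian limit of Ganassali, Massouli\'e and Semerjian~\cite{GMS}. Trees were combined with long paths to pass Otter's threshold for block models in~\cite{CDGL}.

For Theorem~\ref{thm:converse} we start from the calculation in~\cite{MWXYtest}, and from the observation in~\cite{DDL} that rare dense subgraphs must be discounted. Ding, Du and Li do this by conditioning. We instead multiply $\PP$ by a signed weight, close to $1$ in $L^2$, that cancels the dense terms exactly. The weight is built from an orthogonal family under the planted law, in the spirit of Sohn and Wein~\cite{SW}.

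\section{Our Algorithms}

Write $\lambda=np$ and $q=ps$. Except in Appendix~\ref{app:converse} we assume \eqref{eq:regime}, so that
\[
\ell\to\infty,\qquad \ell=o(\lambda),\qquad \lambda^\ell=n,\qquad C^\ell=n^{o(1)}\ \text{ for every constant } C>0.
\]
Paths have no repeated vertices. In notation we identify each seed with its partner in $G_1$.

\subsection{Coloring the Vertices}

Take a Galton--Watson tree with $\mathrm{Pois}(\lambda)$ offspring and subsample its edges twice independently with probability $s$. Let $\calT_1,\calT_2$ be the two components of the root. A \emph{rule of depth $R$} is a map $c$ from rooted trees to a finite set $\Sigma$ with two properties. It reads only the first $R$ generations, and the law of $(c(\calT_1),c(\calT_2))$ converges to a matrix $P=(P_{ab})$ whose marginal $(\mu_a)$ is positive. The map $c$ may depend on $n$, but $R$ and $\Sigma$ may not. Put
\[
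\Lambda=\sum_{a,b\in\Sigma}\frac{P_{ab}^2}{\mu_a\mu_b}\ge1 .
\]

\begin{lemma}\label{lem:color}
For every $\Lambda_0<T(s^2)/s^2$ there is a rule with $\Lambda>\Lambda_0$, for which $R,\Sigma,P$ depend only on $s$ and $\Lambda_0$. It can be evaluated in time $n^{o(1)}$ on trees of maximum degree at most $4\lambda$.
\end{lemma}

The rule repeatedly counts the children of each color, standardizes the counts and rounds them. The proof is in Appendix~\ref{app:color}. From now on we fix a rule with
\begin{equation}\label{eq:Lambda}
s^2\Lambda\ge e^{-\kappa-\epsilon/8}.
\end{equation}
For $i=1,2$, the color $c_i(y)$ is the value of the rule on the tree of non-backtracking walks from $y$ in $G_i$. It depends only on edges with an endpoint within distance $R-1$ of $y$. Call a vertex \emph{tame in $G_i$} if, for each $a$, it has at most $(1+\delta)\lambda s\mu_a$ neighbors of color $a$ in $G_i$. Here $\delta\in(0,1/30)$ is a constant so small that
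\begin{equation}\label{eq:delta}
\left(\frac{1-2\delta}{1+\delta}\right)^2\left(\frac{(1-2\delta)s^2}{4}\right)^{8\delta}\ge e^{-\epsilon/8}.
\end{equation}

\subsection{Matching Almost All Vertices}

Set
\[
r=\lfloor(1-3\delta)\ell\rfloor,\quad t=r-R,\quad h=\lfloor4\delta\ell\rfloor,\quad
k=\lceil e^{(\kappa+\epsilon/2)\ell}\rceil,\quad m=\lceil\log n\rceil .
\]
We use a set $I$ of $km=n^{o(1)}$ seeds. For $i=0,1,2$, let $W_i$ be the set of vertices within distance $r$ of $I$ in $G_i$. For $i=1,2$ we define two families of sets.
\begin{itemize}
\item For $x\in I$ and a word $w\in\Sigma^t$, let $S^i_{x,w}$ be the set of endpoints $y_r$ of paths $x=y_0,y_1,\dots,y_r$ in $G_i$ such that $y_0,\dots,y_{t-1}$ are tame in $G_i$ and $(c_i(y_1),\dots,c_i(y_t))=w$.
\item For vertices $u,j$, let the \emph{branch} $B^i_{u,j}$ be the set of endpoints of paths of length $h$ in $G_i$ that begin with $u,j$ and avoid $W_i$.
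\end{itemize}
For words $w,w'$ put $\mu_w=\prod_{l}\mu_{w_l}$, $P_{ww'}=\prod_lP_{w_lw'_l}$ and $M_{ww'}=P_{ww'}/(\mu_w\mu_{w'})$. Writing $e_G(B,S)$ for the number of edges of $G$ between $B$ and $S$, define
\begin{align}
X^i_{x,w}(u,j)&=e_{G_i}(B^i_{u,j},S^i_{x,w})-q\,|B^i_{u,j}|\,|S^i_{x,w}|,\label{eq:X}\\
Z_x(u,j;v,j')&=\sum_{w,w'\in\Sigma^t}M_{ww'}\,X^1_{x,w}(u,j)\,X^2_{x,w'}(v,j').\label{eq:Z}
\end{align}
The scales of the noise and of the signal are given by
\[
N=q\big((1+\delta)\lambda s\big)^t(4\lambda)^{R+h-1},\qquad
\sigma=\frac{qs}{8}\big((1-2\delta)\lambda s^2\big)^{r+h-1}\Lambda^t .
\]
Both are $n^{\delta+o(1)}$.

\begin{algorithm}[ht]
\caption{Almost exact matching from colored neighborhoods of seeds}\label{alg:main}
\begin{algorithmic}[1]
\STATE Stop if $|I_0|<km$, or if $G_1$ or $G_2$ has a vertex of degree above $4\lambda$.
\STATE Choose $km$ seeds at random to form $I$, and split them into groups $I_1,\dots,I_m$ of size $k$.
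\STATE For each oriented edge $(u,j)$ of $G_1$ and $(v,j')$ of $G_2$, \emph{accept} $(u,j;v,j')$ if $\sum_{x\in I_g}Z_x(u,j;v,j')\ge k\sigma/4$ for more than half of the indices $g\in[m]$.
\STATE Call $(u,v)$ a \emph{candidate} if $(u,j;v,j')$ is accepted for at least two pairs $(j,j')$.
\STATE Return any maximal matching $\calM$ in the bipartite graph of candidates.
\end{algorithmic}
\end{algorithm}

There are at most $km(4\lambda)^r\le n$ paths of length $r$ from $I$, at most $n^{1+4\delta+o(1)}$ paths of length $h$, and $n^{o(1)}$ triples $(x,w,w')$. So the quantities \eqref{eq:X} take time $n^{1+4\delta+o(1)}$ in total, and the remaining steps take $n^{2+o(1)}$ arithmetic operations.

\subsection{Matching the Remaining Vertices}

The matching $\calM$ may contain errors. A \emph{witness} for $(u,v)$ is a pair $(u',v')$ in the current matching with $uu'\in E(G_1)$ and $vv'\in E(G_2)$. Algorithm~\ref{alg:complete} takes a core as in~\cite{CKMP}, percolates as in~\cite{YG}, and finishes as in~\cite{MX}.

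\begin{algorithm}[ht]
\caption{Correcting and completing a matching $\calM$}\label{alg:complete}
\begin{algorithmic}[1]
\STATE While some pair in $\calM$ has fewer than $\lambda s^2/50$ witnesses, delete it.
\STATE While some pair of unmatched vertices has at least three witnesses, add it.
\STATE Add simultaneously all pairs of unmatched vertices that have a witness.
\STATE Return the permutation $v\mapsto u$, $(u,v)\in\calM$, or fail if $\calM$ is not a perfect matching.
\end{algorithmic}
\end{algorithm}

Each deletion or addition changes at most $(4\lambda)^2$ witness counts, so this also takes time at most $n^{2+o(1)}$.

\subsection{Graph Matching without Seeds}\label{sec:seedless}

We enumerate the seeds as in~\cite{MX}. We use the following consequence of~\cite[Theorem 1]{CK}: under \eqref{eq:regime} with $s$ constant, with probability $1-o(1)$, $\pi^*$ is the unique permutation that maximizes the number of common edges.

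\begin{proof}[Proof of Theorem~\ref{thm:seedless}]
Choose $km$ vertices of $G_2$ at random. For each injection of them into $V(G_1)$, run the two algorithms with these pairs as seeds. Return the output with the most common edges. The run with the correct injection has the same law as in Theorem~\ref{thm:main}, given $|I_0|\ge km$. So it returns $\pi^*$ with high probability, and this output is then selected. The total time is at most $n^{km+3}$, which is within the stated bound for large $n$.
\end{proof}

The same enumeration turns any polynomial-time algorithm with $K\ge1$ seeds into a test that runs in time $n^{O(K)}$, as claimed in Remark~\ref{rmk:sharp}. The test declares correlation if some output has at least $2n$ common edges. Under $\PP$, the permutation $\pi^*$ has $(1+o(1))n\lambda s^2/2$ common edges with high probability. Under $\QQ$, the probability that any permutation has $2n$ of them is at most $n!\,(enq^2/4)^{2n}=o(1)$.

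\section{Analysis of Algorithm~\ref{alg:main}}

Our arguments apply however ties are broken, so we may take $\pi^*$ to be the identity. Then $G_1,G_2\subset G_0$, and their intersection is $G_\wedge\sim\calG(n,ps^2)$. Since $km=o(\alpha n)$, we have $|I_0|\ge km$ with high probability. We condition on this, so that $I$ is a uniformly random set independent of the graphs.

\begin{proposition}\label{prop:almost}
With high probability, Algorithm~\ref{alg:main} returns a matching with $n-o(n)$ correct pairs.
\end{proposition}

\subsection{Good Events}

The first lemma collects standard properties. It is proved in Appendix~\ref{app:graph}. Let $\Vlow$ be the set of vertices of degree at most $\lambda s^2/25$ in $G_\wedge$.

\begin{lemma}\label{lem:graph}
Fix $\gamma>0$. The following hold with high probability.
\begin{enumerate}[(i)]
\item In $G_0$, all degrees are at most $4\lambda$, and no two vertices have three common neighbors.
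\item Every set $A$ of at most $\gamma n/e$ vertices spans at most $\gamma\lambda|A|$ edges of $G_0$.
\item Let $(G,\nu)$ be $(G_1,\lambda s)$, $(G_2,\lambda s)$ or $(G_\wedge,\lambda s^2)$. For every set $A$, all but at most $2n\lambda^{-1/5}$ vertices have $\nu|A|/n\pm\lambda^{4/5}$ neighbors in $A$ in the graph $G$.
\item $G_\wedge$ has no isolated vertex, $|\Vlow|=o(n)$, and no two vertices of $\Vlow$ are within distance two in $G_0$.
\item For all $a,b$, there are $(P_{ab}+o(1))n$ vertices $y$ with $(c_1(y),c_2(y))=(a,b)$.
\end{enumerate}
\end{lemma}

Property (iii) holds for all sets at once. It therefore applies to the color classes, although they depend on the graphs.

\begin{lemma}\label{lem:core}
With high probability there is a set $U$ of $n-o(n)$ vertices, with $|I\setminus U|=o(km)$, such that the following holds. Every $y\in U$ is tame in both graphs and, for all $a,b$, has at least $(1-\delta)\lambda s^2P_{ab}$ neighbors in $G_\wedge$ that lie in $U$ and have color pair $(a,b)$.
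\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $4\gamma\le\delta s^2P_{ab}$ for all nonzero $P_{ab}$. Let $A_0$ consist of the vertices that are exceptional in (iii) for one of the sets $\{c_i=a\}$ or $\{c_1=a,c_2=b\}$. Then $|A_0|=o(n)$. By (v), every other vertex is tame in both graphs and has $\lambda s^2P_{ab}+o(\lambda)$ neighbors in $G_\wedge$ with color pair $(a,b)$.

Remove $A_0$. Then remove, one at a time, any vertex with more than $3\gamma\lambda$ removed neighbors in $G_0$. At most $|A_0|$ further vertices are removed, since otherwise some $2|A_0|$ vertices would span more than $3\gamma\lambda|A_0|$ edges, contrary to (ii). The remaining set $U$ has the required degrees. It is a function of the graphs alone, so Markov's inequality gives the bound on $|I\setminus U|$.
\end{proof}

A \emph{seed path} is a path $Q=(y_0,\dots,y_L)$ in $G_0$ with $y_0\in I$. An \emph{ear} of $Q$ is a path in $G_0$ of length between $1$ and $r$ that shares no edge with $Q$, starts in $V(Q)$, ends in $V(Q)\cup I$, and has no internal vertex in $V(Q)\cup I$. We call $Q$ \emph{pure} if it has no ear and contains only one seed. We will use the following fact:
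\begin{equation}\label{eq:pure}
\text{if $Q$ is pure, every path of length at most $r$ in $G_0$ from $y_l$ to a seed equals $(y_l,\dots,y_0)$.}
\end{equation}
Indeed, suppose such a path uses an edge outside $Q$. Its portion from the first such edge to its next visit to $V(Q)\cup I$ is then an ear. So the path stays in $Q$, where the only seed is $y_0$.

\begin{lemma}\label{lem:paths}
With high probability, at most $n^{1-5\delta}$ seed paths of length $r$ are impure, and all but $o(n)$ vertices $u$ satisfy the following.
\begin{enumerate}[(P1)]
\item No impure seed path of length $r+1+h$ ends at $u$.
\item At most $n^{2\delta}$ paths of length $h$ in $G_0$ start at $u$ and meet $W_0$.
\item The ball of radius $2h$ around $u$ in $G_0$ induces a tree.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=km$ and $L\le2\ell$. The expected number of impure seed paths of length $L$ is at most
\[
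K\lambda^L\left(\frac{LK}{n}+(L+1)(L+1+K)\sum_{l=1}^rn^{l-1}p^l\right)\le\lambda^Ln^{-3\delta+o(1)} .
\]
This is $n^{1-6\delta+o(1)}$ for $L=r$, and $n^{1-2\delta+o(1)}$ for $L=r+1+h$. Markov's inequality gives the first claim and (P1).

For the rest, assume that all degrees are at most $4\lambda$. Then $|W_0|\le n^{1-3\delta+o(1)}$. So at most $|W_0|(h+1)(4\lambda)^h\le n^{1+\delta+o(1)}$ oriented paths of length $h$ meet $W_0$, and (P2) fails for at most $n^{1-\delta+o(1)}$ vertices.

If (P3) fails, then $u$ is within distance $2h$ of a cycle of length at most $4h+1$. The expected number of vertices on such cycles is at most $\sum_{l\le4h+1}\lambda^l=n^{16\delta+o(1)}$. With high probability, (P3) therefore fails for at most $n^{24\delta+o(1)}=o(n)$ vertices.
\end{proof}

Call a vertex \emph{good} if it lies in $U$ and satisfies (P1)--(P3).

\subsection{Neighborhood Sizes on the Intersection of Good Events}

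We now introduce corrected sets, which are used only in the analysis. Let $Y$ be the set of vertices at distance exactly $r$ from $I$ in $G_0$ that are the endpoint of only one seed path of length $r$. Put $\tilde S^i_{x,w}=S^i_{x,w}\cap Y$. Define $\tilde B^i_{u,j}\subset B^i_{u,j}$ by requiring the path to avoid $W_0$ instead of $W_i$. Define $\tilde X$ and $\tilde Z$ by \eqref{eq:X} and \eqref{eq:Z} with the corrected sets.

\begin{lemma}\label{lem:sizes}
On the events of Lemmas~\ref{lem:graph}--\ref{lem:paths}, the following hold for large $n$ and all values of the indices.
\begin{enumerate}[(a)]
\item $q\,|\tilde B^i_{u,j}|\,|\tilde S^i_{x,w}|\le N\mu_w$.
\item If $x\in I\cap U$, then $|\tilde S^1_{x,w}\cap\tilde S^2_{x,w'}|\ge\frac12((1-2\delta)\lambda s^2)^rP_{ww'}$.
\item If $u$ is good, then $|\tilde B^1_{u,j}\cap\tilde B^2_{u,j}|\ge\frac12((1-2\delta)\lambda s^2)^{h-1}$ for at least two vertices $j$.
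\item If $u$ is good and $v\ne u$, then $\tilde B^1_{u,j}\cap\tilde B^2_{v,j'}\ne\emptyset$ for at most one pair $(j,j')$.
\item If $u$ is good, then $|X^i_{x,w}(u,j)-\tilde X^i_{x,w}(u,j)|\le n^{-\delta+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Tameness and the degree bound give $|S^i_{x,w}|\le((1+\delta)\lambda s)^t\mu_w(4\lambda)^R$ and $|B^i_{u,j}|\le(4\lambda)^{h-1}$.

(b) We may assume $P_{ww'}>0$. Grow a path from $x$ inside $U$ along edges of $G_\wedge$, and require the color pair $(w_l,w'_l)$ at each step $l\le t$. At most $r=o(\lambda)$ earlier vertices must be avoided. By Lemma~\ref{lem:core}, there are at least $(1-2\delta)\lambda s^2P_{w_lw'_l}$ choices at step $l\le t$, and at least $(1-2\delta)\lambda s^2$ at each of the last $R$ steps. This gives at least $((1-2\delta)\lambda s^2)^rP_{ww'}=n^{1-3\delta-o(1)}$ paths. By Lemma~\ref{lem:paths}, at least half of them are pure. By \eqref{eq:pure}, the pure ones have distinct endpoints, all in $Y$.

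(c) Let $j\in U$ be any neighbor of $u$ in $G_\wedge$; there are at least two. As in (b), at least $((1-2\delta)\lambda s^2)^{h-1}=n^{4\delta-o(1)}$ paths of length $h$ in $G_\wedge$ begin with $u,j$. Their endpoints are distinct by (P3), and at most $n^{2\delta}$ of the paths meet $W_0$ by (P2).

(d) A common vertex is reached by paths of length $h$ from $u$ and from $v$. Both paths lie in the tree of (P3). They have equal length, so they merge at a vertex different from $u$ and $v$. Hence $j$ and $j'$ are the neighbors of $u$ and $v$ on the unique path from $u$ to $v$ in that tree.

(e) We drop the indices. Consider an edge $yz$ of $G_i$ with $y\in S$ and $z\in B$. A defining path from $x$ to $y$ lies in $W_i$, and a defining path from $u$ to $z$ avoids $W_i$. Together with $yz$ they form a seed path of length $r+1+h$ ending at $u$. It is pure by (P1). By \eqref{eq:pure}, $y\in Y$ and all later vertices lie outside $W_0$. Thus $e_{G_i}(B,S)=e_{G_i}(\tilde B,\tilde S)$.

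It remains to compare the centering terms. We have $|B\setminus\tilde B|\le n^{2\delta}$ by (P2). Every vertex of $S\setminus\tilde S$ ends an impure seed path of length $r$, so $|S\setminus\tilde S|\le n^{1-5\delta}$. Therefore
\[
0\le q\big(|B||S|-|\tilde B||\tilde S|\big)\le n^{-1+o(1)}\big(n^{2\delta}n^{1-3\delta}+n^{4\delta}n^{1-5\delta}\big)=n^{-\delta+o(1)}.\qedhere
\]
\end{proof}

\subsection{Mean and Variance of the Scores}

The \emph{state} of a vertex pair records which of $G_0,G_1,G_2$ contain it. The states are i.i.d. Reveal $I$ and its groups. By breadth-first search in $G_0$, reveal the states of all pairs with an endpoint within distance $r-1$ of $I$. This determines $W_0$ and $Y$. Since $t+R=r$, it also determines the colors of all vertices within distance $t$ of $I$, and hence all the sets $\tilde S$. Next reveal the states of all pairs disjoint from $W_0$. This determines all the sets $\tilde B$.

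Let $\calF$ denote the revealed information. No pair between $Y$ and $[n]\setminus W_0$ has been examined. So, given $\calF$, the states of these pairs are i.i.d.\ with their original law. Let $\mathcal E\in\calF$ be the event that all the inequalities in Lemma~\ref{lem:sizes}(a) hold.

\begin{lemma}\label{lem:moments}
Fix $(u,j;v,j')$. Given $\calF$, the variables $\tilde Z_x=\tilde Z_x(u,j;v,j')$, $x\in I$, are independent, and
\begin{equation}\label{eq:mean}
\E[\tilde Z_x\mid\calF]=qs(1-p)\,|\tilde B^1_{u,j}\cap\tilde B^2_{v,j'}|\sum_{w,w'}M_{ww'}\,|\tilde S^1_{x,w}\cap\tilde S^2_{x,w'}| .
\end{equation}
On $\mathcal E$, for large $n$, we have $\Var(\tilde Z_x\mid\calF)\le3N^2\Lambda^t$.
\end{lemma}

\begin{proof}
Each vertex of $Y$ ends a unique seed path of length $r$, which determines one seed, and one word for each graph. So different seeds use disjoint sets of unrevealed pairs, which gives independence. For the same reason, the sets $\tilde S^i_{x,w}$ are disjoint as $w$ varies.

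Let $\xi^i_e=\mathbf 1\{e\in E(G_i)\}-q$. Then $\tilde Z_x=\sum_{e,f}\omega_{ef}\xi^1_e\xi^2_f$, where $\omega_{ef}=M_{ww'}$ if $e$ joins $\tilde B^1_{u,j}$ to $\tilde S^1_{x,w}$ and $f$ joins $\tilde B^2_{v,j'}$ to $\tilde S^2_{x,w'}$, and $\omega_{ef}=0$ if there are no such words. Since $\E\xi^1_e\xi^2_f=qs(1-p)\mathbf 1\{e=f\}$, we obtain \eqref{eq:mean}.

Group the terms by the set $\{e,f\}$. Different groups are uncorrelated. Also $\E(\xi^1_e\xi^2_e)^2\le q$, and $\E(\xi^1_e\xi^2_f)^2\le q^2$ for $e\ne f$. On $\mathcal E$ it follows that
\[
\Var(\tilde Z_x\mid\calF)\le q\sum_e\omega_{ee}^2+2q^2\sum_{e,f}\omega_{ef}^2
\le N\max_{w,w'}M_{ww'}^2+2N^2\sum_{w,w'}M_{ww'}^2\mu_w\mu_{w'} .
\]
The last sum equals $\Lambda^t$. Finally, $\max M_{ww'}^2=n^{o(1)}\le N$ and $\Lambda\ge1$.
\end{proof}

\subsection{Completing the Proof of Proposition~\ref{prop:almost}}

By \eqref{eq:Lambda}, \eqref{eq:delta}, $t\le\ell$ and $h\le4\delta\ell$,
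\[
\frac{\sigma^2}{N^2\Lambda^t}
=\frac{s^2}{64}\left[\left(\frac{1-2\delta}{1+\delta}\right)^2s^2\Lambda\right]^t\left(\frac{(1-2\delta)s^2}{4}\right)^{2(R+h-1)}
=\Omega\big(e^{-(\kappa+\epsilon/4)\ell}\big).
\]
For a fixed quadruple, say that group $g$ \emph{deviates} if $\sum_{x\in I_g}\tilde Z_x$ differs from its conditional mean by more than $k\sigma/8$. On $\mathcal E$, Lemma~\ref{lem:moments} and Chebyshev's inequality bound the conditional probability of this by
\[
\eta=\frac{192N^2\Lambda^t}{k\sigma^2}=O(e^{-\epsilon\ell/4})=o(1).
\]
The groups are conditionally independent. So the probability that at least $m/5$ of them deviate is at most $2^m\eta^{m/5}=n^{-\omega(1)}$. By a union bound over $n^4$ quadruples, with high probability fewer than $m/5$ groups deviate for every quadruple.

Given $\calF$, on $\mathcal E$, each $\tilde X$ is the centering of a binomial variable with mean at most $N$. By Bernstein's inequality, $|\tilde X|>N$ has probability at most $e^{-N/3}$. So with high probability $|\tilde X|\le N$ for all $n^{2+o(1)}$ choices of indices.

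Assume these two events and those of Lemmas~\ref{lem:graph}--\ref{lem:paths}. The rest of the argument is deterministic. Let $u$ and $v$ be good. Lemma~\ref{lem:sizes}(e) gives
\begin{equation}\label{eq:error}
|Z_x-\tilde Z_x|\le|\Sigma|^{2t}\max_{w,w'}M_{ww'}\cdot(2N+1)\,n^{-\delta+o(1)}=n^{o(1)}=o(\sigma).
\end{equation}

Suppose $u\ne v$. By Lemma~\ref{lem:sizes}(d), for all but at most one pair $(j,j')$ the means \eqref{eq:mean} vanish for every seed. For these pairs, at least $4m/5$ groups have score at most $k\sigma/8+o(k\sigma)$, so the quadruple is rejected. Hence $(u,v)$ is not a candidate.

Suppose $u=v$, and take $j=j'$ as in Lemma~\ref{lem:sizes}(c). The means \eqref{eq:mean} are nonnegative. For $x\in U$ they are at least $\sigma$, by Lemma~\ref{lem:sizes}(b) and the identity $\sum_{w,w'}M_{ww'}P_{ww'}=\Lambda^t$. Since $|I\setminus U|=o(km)$, at least $4m/5$ groups have mean at least $k\sigma/2$. At least $3m/5$ of them do not deviate, and by \eqref{eq:error} these have score at least $3k\sigma/8-o(k\sigma)$. So the quadruple is accepted. There are two such $j$, and hence $(u,u)$ is a candidate.

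Thus every wrong pair in $\calM$ contains a vertex that is not good, so there are $o(n)$ wrong pairs. If $u$ is good and $(u,u)\notin\calM$, then by maximality a copy of $u$ is covered by a wrong pair. This happens for only $o(n)$ vertices. \qed

\section{Analysis of Algorithm~\ref{alg:complete}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time was bounded in Section~2. Put $d=\lambda s^2$. Assume the conclusions of Proposition~\ref{prop:almost} and of Lemma~\ref{lem:graph} with $\gamma=s^2/200$. In particular,
\begin{equation}\label{eq:sparse}
\text{a set $A$ of $o(n)$ vertices spans at most $d|A|/200$ edges of $G_0$.}
\end{equation}
By Lemma~\ref{lem:graph}(i), a wrong pair has at most two correct witnesses.

\emph{Step 1 deletes every wrong pair.} Let $A$ be the set of first coordinates of the surviving wrong pairs, so $|A|=o(n)$. Each such pair has at least $d/50-2$ surviving wrong witnesses. Hence $A$ spans at least $(d/100-1)|A|$ edges, and \eqref{eq:sparse} forces $A=\emptyset$.

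\emph{Step 1 deletes $o(n)$ correct pairs.} Let $A_0$ consist of $\Vlow$ and the vertices that are not correctly matched at the start. Then $|A_0|=o(n)$. When a pair $(u,u)$ with $u\notin A_0$ is deleted, more than $d/50$ neighbors of $u$ in $G_\wedge$ lie in $A_0$ or were deleted earlier. If there were more than $|A_0|$ such deletions, then some $2|A_0|$ vertices would span more than $d|A_0|/50$ edges. This contradicts \eqref{eq:sparse}.

\emph{Step 2 matches every vertex outside $\Vlow$.} By induction, it adds only correct pairs. Let $A$ be the set of vertices outside $\Vlow$ that are unmatched when it ends, so $|A|=o(n)$. In $G_\wedge$, a vertex of $A$ has at most two matched neighbors, and at most one neighbor in $\Vlow$ by Lemma~\ref{lem:graph}(iv). It therefore has at least $d/25-3$ neighbors in $A$. By \eqref{eq:sparse}, $A=\emptyset$.

\emph{Step 3 completes the matching.} Every unmatched vertex $u$ lies in $\Vlow$. By Lemma~\ref{lem:graph}(iv), it has a neighbor in $G_\wedge$, which lies outside $\Vlow$ and is therefore matched. So $(u,u)$ has a witness. Two distinct vertices of $\Vlow$ have no common neighbor in $G_0$, so no wrong pair is added.
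\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We keep the symbols $\lambda,q,\ell,\kappa$. The other parameters of this appendix are local to it. Let $D=\lfloor e^{(\kappa-\epsilon)\ell}\rfloor=n^{o(1)}$. Fix $\delta\in(0,1)$ with $(1-\delta)^2\kappa>\kappa-\epsilon$, and put $b=(1-\delta)\ell$.

For a set $F$ of vertex pairs, let $v(F)$ be the number of vertices it covers, and let $\psi(F)=|F|-(1+1/b)v(F)$. Call $F$ \emph{dense} if $\psi(F)>0$, and \emph{admissible} if it has no dense subset. We need two counting lemmas.

\begin{lemma}\label{lem:dense}
The sum of $(12q)^{|F|}$ over dense sets $F$ with $|F|\le D$ is at most $n^{-\delta+o(1)}$.
\end{lemma}

\begin{proof}
A dense set with $v$ vertices and $v+k$ edges has $k\ge1$ and $v<bk$. Given $v$ and $k$ with $v+k\le D$, these sets contribute at most
\[
\left(\frac{en}{v}\right)^v\left(\frac{ev}{2}\right)^{v+k}(12q)^{v+k}\le(45\lambda)^{v+k}\left(\frac vn\right)^k\le\left(\frac{(45\lambda)^{b+1}D}{n}\right)^k .
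\]
Since $\lambda\to\infty$ and $\lambda=n^{o(1)}$, the base is $n^{-\delta+o(1)}$. Now sum over $v<bk$ and $k\ge1$.
\end{proof}

\begin{lemma}\label{lem:admissible}
The sum of $s^{2e(H)}$ over unlabeled admissible graphs $H$ with no isolated vertices and $e(H)\le D$ edges is $O(1)$.
\end{lemma}

\begin{proof}
Put $x=s^2<1/2$, so that $T(x)=e^{-\kappa}<1$. Components of admissible graphs are admissible. The sum is therefore at most $\prod_H(1-x^{e(H)})^{-1}\le\exp(2\sum_Hx^{e(H)})$, where $H$ now ranges over connected admissible graphs with $1\le e(H)\le D$. In the last sum, trees contribute at most $T(x)/x$, and unicyclic graphs at most $\sum_{l\ge3}T(x)^l$.

Now let $H$ have $k\ge1$ more edges than vertices. Its $2$-core has $v$ vertices and $v+k$ edges for some $v$, and admissibility gives $v\ge bk$. Suppressing the vertices of degree two in the core leaves a connected multigraph of minimum degree at least three. This multigraph has at most $2k$ vertices and $3k$ edges. It is specified by an unlabeled spanning tree and a multiset of $k+1$ further edges or loops. So the number of possibilities is at most
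\[
16^k\binom{3k^2+k}{k+1}\le16^k(3ek)^{k+1}\le(C_1k)^k
\]
for an absolute constant $C_1$. There are at most $\binom{v+3k}{3k}$ ways to subdivide the edges so as to reach $v$ vertices. Finally, $H$ is obtained by attaching a rooted tree at each core vertex, and these choices have total weight at most $x^kT(x)^v\le e^{-\kappa v}$. Moreover,
\[
\sum_{v\ge bk}\binom{v+3k}{3k}e^{-\kappa v}\le e^{-(1-\delta)\kappa bk}\,(1-e^{-\delta\kappa})^{-3k-1}.
\]
Since $k\le D$, all $k\ge1$ together contribute at most $\sum_{k\ge1}\big(C_2De^{-(1-\delta)^2\kappa\ell}\big)^k$, where $C_2$ depends only on $s$ and $\delta$. This is $o(1)$ by the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For sets $S,S'$ of vertex pairs, let
\[
\phi_{S,S'}=\prod_{e\in S}\frac{G_1(e)-q}{\sqrt{q(1-q)}}\prod_{e\in S'}\frac{G_2(e)-q}{\sqrt{q(1-q)}} ,
\]
where $G_i(e)$ is the edge indicator. Under $\QQ$, the functions $\phi_{S,S'}$ with $|S|+|S'|\le D$ form an orthonormal basis of the polynomials of degree at most $D$.

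Extend $\PP$ to include $\pi^*$. Given $\pi^*$, the pairs $(G_1(\pi^*e),G_2(e))$ are i.i.d. Their law $\mathsf p$ has correlation $\rho=(s-q)/(1-q)\in[0,s]$. Let $\mathsf q$ be the product of its marginals, and let $\vartheta=\mathsf q/\mathsf p-1$. Then $\E_{\mathsf p}\vartheta=0$. Since $s<0.6$, for large $n$ we have
\[
\E_{\mathsf p}\vartheta^2=q^2(s-q)^2\left(\frac1{qs}+\frac2{q(1-s)}+\frac1{1-2q+qs}\right)\le3q .
\]
The products $\vartheta_F=\prod_{e\in F}\vartheta(G_1(\pi^*e),G_2(e))$ are orthogonal under $\PP$. For any function $\varphi$ of one pair, $\E_{\mathsf p}[\vartheta\varphi]=\E_{\mathsf q}\varphi-\E_{\mathsf p}\varphi$. This is $0$ if $\varphi$ depends on at most one coordinate, and $-\rho$ if $\varphi$ is the product of the two standardized coordinates. Hence
\begin{equation}\label{eq:theta}
\E_\PP[\vartheta_F\,\phi_{S,S'}\mid\pi^*]=(-1)^{|F|}\rho^{|S'|}\,\mathbf 1\{F\subset S'\}\,\mathbf 1\{\pi^*S'=S\}.
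\end{equation}

Let $\chi$ be the indicator of admissibility, and define the weight
\[
g=\sum_{|F|\le D}c_F\vartheta_F,\qquad c_F=\sum_{J\subset F}(-1)^{|J|}\chi(J).
\]
We have $c_\emptyset=1$ and $|c_F|\le2^{|F|}$. By M\"obius inversion, $\sum_{F\subset S'}(-1)^{|F|}c_F=\chi(S')$.

\emph{The weight is close to $1$.} Suppose $F\ne\emptyset$ and $c_F\neq0$. Every $e\in F$ must lie in a minimal dense subset of $F$, since otherwise the terms $J$ and $J\cup\{e\}$ cancel in $c_F$. So $F$ is a union of minimal dense sets. We claim that such a union is dense. Let $F_1$ be dense, and let $F_2\not\subset F_1$ be minimal dense. Then $\psi(F_1\cap F_2)\le0$, and submodularity of $v$ gives
\[
\psi(F_1\cup F_2)\ge\psi(F_1)+\psi(F_2)-\psi(F_1\cap F_2)>0 .
\]
The claim follows by induction. By orthogonality and Lemma~\ref{lem:dense}, $\E_\PP g=1$ and $\Var_\PP g\le n^{-\delta+o(1)}$. Therefore
\begin{equation}\label{eq:close}
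|\E_\PP[fg]-\E_\PP f|\le n^{-\delta/2+o(1)}\sqrt{\Var_\PP f}.
\end{equation}

\emph{The weight cancels the inadmissible terms.} By \eqref{eq:theta}, for $|S'|\le D$,
\[
\E_\PP[g\,\phi_{S,S'}]=\chi(S')\,\rho^{|S'|}\,\PP\{\pi^*S'=S\}.
\]
This vanishes unless $S$ and $S'$ are copies of the same admissible graph $H$. If $H$ has $n_H$ copies in the complete graph, then there are $n_H^2$ such pairs $(S,S')$, each with value $\rho^{e(H)}/n_H$. Their squares add up to $\rho^{2e(H)}\le s^{2e(H)}$. Expand $f-\E_\QQ f$ in the basis $\phi_{S,S'}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:admissible} give
\[
|\E_\PP[fg]-\E_\QQ f|\le C\sqrt{\Var_\QQ f}.
\]
Together with \eqref{eq:close}, this proves the theorem with $c=\delta/3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:color}}\label{app:color}

To a rule we associate the symmetric matrix $\bar P_{ab}=P_{ab}/\sqrt{\mu_a\mu_b}$. Its squared eigenvalues add up to $\Lambda$. The rule of depth $0$ has one color, and its only eigenvalue is $1$.

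\emph{Refining a rule.} Let $c$ be a rule of depth $R$, and let $\hat\mu_a$ be within $1/n$ of $\PP\{c(\calT_1)=a\}$. Given a rooted tree, let $n_a$ be the number of children of the root whose subtree has color $a$, and set
\[
\xi=\left(\frac{n_a-\lambda s\hat\mu_a}{\sqrt{\lambda s\hat\mu_a}}\right)_{a\in\Sigma}.
\]
Fix a finite partition of $\mathbb R^\Sigma$ into products of intervals with nonempty interior. The new color $c'$ is the cell that contains $\xi$.

For $(\calT_1,\calT_2)$, the number of common children with color pair $(a,b)$ is Poisson with mean $\lambda s^2(P_{ab}+o(1))$. The number of children of color $a$ that belong only to $\calT_i$ is Poisson with mean $\lambda s(1-s)(\mu_a+o(1))$. All these counts are independent. By the central limit theorem, the two vectors $\xi$ converge jointly to standard Gaussian vectors $(\gamma,\gamma')$ with cross-covariance $s\bar P$. The cells have positive Gaussian measure and null boundaries. So $c'$ is a rule of depth $R+1$.

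Let $\mathcal Kf(\gamma)=\E[f(\gamma')\mid\gamma]$. This is a self-adjoint contraction on Gaussian $L^2$. The matrix $\bar P'$ of the new rule is the compression of $\mathcal K$ to the functions that are constant on cells, written in the basis of normalized indicators.

Let $\theta_1,\dots,\theta_{|\Sigma|}$ be the eigenvalues of $\bar P$. In an orthonormal eigenbasis, the coordinates of $(\gamma,\gamma')$ form independent pairs with correlations $s\theta_l$. Products of Hermite polynomials are therefore orthonormal eigenfunctions of $\mathcal K$, with eigenvalues
\begin{equation}\label{eq:hermite}
\prod_l(s\theta_l)^{d_l},\qquad d_1,\dots,d_{|\Sigma|}\in\{0,1,2,\dots\}.
\end{equation}
Any finite collection of these eigenfunctions can be approximated arbitrarily well in $L^2$ by functions that are constant on the cells of a suitable partition. By the Courant--Fischer theorem, the $i$-th largest eigenvalue of $\bar P'$ is then at least the $i$-th largest eigenvalue in the collection, up to an arbitrarily small error.

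\emph{Eigenvalues and trees.} We prove the following by induction on $R$. For every finite family $\mathcal H$ of unlabeled rooted trees of height at most $R$, and every $\zeta\in(0,1)$, some rule of depth $R$ has orthonormal eigenvectors indexed by $H\in\mathcal H$ with eigenvalues $\theta_H>\zeta s^{e(H)}$.

The case $R=0$ is clear. A tree $H$ of height at most $R+1$ is determined by the multiplicities $d_J$ of the trees $J$ rooted at the children of its root, and $e(H)=\sum_Jd_J(e(J)+1)$. Apply the induction hypothesis to all trees $J$ that occur in this way, with a parameter $\zeta'$ close enough to $1$. Different trees $H$ give different multi-indices in \eqref{eq:hermite}, and
\[
\prod_J(s\theta_J)^{d_J}\ge(\zeta')^{\sum_Jd_J}s^{e(H)}>\zeta s^{e(H)} .
\]
A sufficiently fine partition completes the induction.

The resulting rule has $\Lambda\ge\zeta^2\sum_{H\in\mathcal H}s^{2e(H)}$. The sum over all rooted trees is $T(s^2)/s^2$, so suitable $\mathcal H$ and $\zeta$ give $\Lambda>\Lambda_0$.

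\emph{Computation.} For a single tree $\calT_1$ the counts $n_a$ are independent Poisson variables. So the probability of a new color is a product of Poisson interval probabilities, whose parameters come from the previous level. We compute these recursively with rounding error $n^{-2}$. Errors grow by a factor $O(\lambda)$ at each of the $R$ levels, so this gives the numbers $\hat\mu_a$ in time $n^{o(1)}$. Evaluating the rule then requires a visit to $O((4\lambda)^R)=n^{o(1)}$ vertices. \qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

(i) By the Chernoff bound, a given degree exceeds $4\lambda$ with probability at most $e^{-2\lambda}\le n^{-2}$. The expected number of copies of $K_{2,3}$ is at most $n^5p^6=o(1)$.

(ii) Let $1\le a\le\gamma n/e$. The probability that some $a$ vertices span at least $\gamma\lambda a$ edges is at most
\[
\left[\frac{en}{a}\left(\frac{ea}{2\gamma n}\right)^{\gamma\lambda}\right]^a\le\left[\frac{e^2}{\gamma}\,2^{-\gamma\lambda}\right]^a .
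\]
The sum over $a$ is $o(1)$.

(iii) Fix sets $A,A'$. The number of adjacent ordered pairs in $A'\times A$ is a sum of independent variables in $[0,2]$. It has mean $\nu|A||A'|/n+O(\lambda)$ and variance $O(\lambda n)$. By Bernstein's inequality, it differs from $\nu|A||A'|/n$ by more than $\lambda^{3/5}n$ with probability $\exp(-\Omega(\lambda^{1/5}n))=o(4^{-n})$. So with high probability this happens for no $A,A'$. Now let $A'$ be the set of vertices with too many neighbors in $A$, and then the set with too few. Each has size at most $n\lambda^{-1/5}$.

(iv) The expected number of isolated vertices is $n(1-ps^2)^{n-1}=o(1)$. Since $1-\frac1{25}-\frac{\log25}{25}>0.8$, the Chernoff bound gives $\PP\{\mathrm{Bin}(n-3,ps^2)\le\lambda s^2/25\}\le n^{-3/4}$ for large $n$. Hence $\E|\Vlow|\le n^{1/4}$. Given a path of length one or two in $G_0$, the numbers of $G_\wedge$-neighbors of its two ends outside the path are independent. So the expected number of such paths with both ends in $\Vlow$ is at most $(n\lambda+n\lambda^2)n^{-3/2}=o(1)$.

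(v) Explore $G_0$ for $R$ generations from two fixed vertices. With high probability the exploration meets $n^{o(1)}$ vertices and produces two disjoint trees. Each offspring count is then within total variation distance $n^{-1+o(1)}$ of $\mathrm{Pois}(\lambda)$. So with probability $1-o(1)$, the color pairs of the two vertices can be coupled with two independent copies of $(c(\calT_1),c(\calT_2))$. The fraction of vertices with color pair $(a,b)$ therefore has mean $P_{ab}+o(1)$ and variance $o(1)$. \qed

\end{document}
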